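# The Optimal Acquisition Time of Multi-Round Distributed Resource Allocation for Clustered M2M Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *machine-to-machine* (M2M) access scheme of Chang, Jung, Zhou and Stańczak, active devices superimpose signatures, detect who else in their cluster is active, and then choose transmission slots on their own. We determine how short the signatures can be if only a collision-free allocation is required and the acquisition is split into $r\ge2$ rounds. At most $K_B$ clusters of size $d$ are active, each with at most $K_I\ge2$ active devices, and there are $m\ge K=K_BK_I$ slots. Signatures have bounded amplitude, the channel is real Gaussian with a fixed noise level, and devices hear only the feedback of the *base station* (BS). Let $\kappa=\min\{K^2,K_Bd\}/m$, and suppose that its $r$-fold logarithm $\ln^{(r)}\kappa$ tends to infinity. We prove that, for every fixed error probability below one, the total acquisition time is at least
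$$(2-o(1))\,\frac{(K-K_B)\ln^{(r)}\kappa}{\ln K}.$$
We attain this bound when the number of clusters is $O(K)$. The leading constant is therefore exact, and one device per active cluster is free. The same argument determines the cost of perfect hashing from $r\ge2$ adaptive linear sketches.

## I. Introduction

An M2M network contains many devices, few of which have data to send at any moment. Before they can transmit on orthogonal resources, the active devices must be placed in different slots. When payloads are short, the signaling spent on this step is a large part of the access delay.

Chang, Jung, Zhou and Stańczak [1] treat this step with block compressed sensing. Their $N=Ld$ devices form $L$ clusters of size $d$. The BS counts the active devices of each cluster and grants it a pool of slots. Each active device then recovers the activation pattern of its cluster and uses its rank to choose a slot. The acquisition time reported in [1] is $O(\max\{K_B\log N,\,K_BK_I\log d\})$.

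Recovering the pattern is more than allocation requires, since any collision-free assignment would do. Moreover, the BS in [1] already broadcasts what it has decoded, so the devices could answer with further signatures. We ask how much these two observations can save.

### A. Main Contribution

Put
$$K=K_BK_I,\qquad \kappa=\frac{\min\{K^2,\,K_Bd\}}{m},\qquad \lambda=\ln^{(r)}\kappa .$$
Without signaling, random choice needs about $K^2$ slots, and dedicating a slot to each member of $K_B$ clusters needs $K_Bd$. Thus $\kappa$ is the factor by which the allocation must beat the better of these two options.

**Theorem 1.** *Consider the model of Section IV, with fixed noise level $\sigma>0$ and fixed $\epsilon\in(0,1)$. Let $K\to\infty$, and let the other parameters depend on $K$ in any way such that $K_I\ge2$, $m\ge K$, $r\ge2$ and $\lambda\to\infty$.*

*(a) Every $r$-round scheme with error probability at most $\epsilon$ has acquisition time*
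$$M\ge(2-o(1))\frac{(K-K_B)\lambda}{\ln K}.$$

*(b) Suppose also that $L\le K^{O(1)}$ and $\ln\binom L{K_B}=O(K)$, as is the case when $L=O(K)$. Then there is an $r$-round scheme with error probability $o(1)$ and*
$$M\le(2+o(1))\frac{(K-K_B)\lambda}{\ln K}.$$
*In this scheme the BS learns the number of active devices in every cluster. For $m=K$, each cluster is granted exactly that many slots.*

For example, take $m=K$, $d\ge K^2$ and $L=O(K)$. The bound of [1] is then at least of order $K\ln K$. By Fano's inequality, identifying the active devices at the BS takes $\Omega(K)$ symbols with any number of rounds. Allocation takes $\Theta(K\ln\ln K/\ln K)$ symbols with two rounds and $\Theta(K\ln\ln\ln K/\ln K)$ with three.

The result has a noiseless counterpart.

**Theorem 2.** *Suppose instead that in round $t$ the devices send elements of a finite abelian group $\mathbb G_t$, chosen in advance, and learn their exact sum. Let $B=\sum_t\ln|\mathbb G_t|$. Under the assumptions of Theorem 1(a), $B\ge(1-o(1))(K-K_B)\lambda$ is necessary. Under those of Theorem 1(b), $B=(1+o(1))(K-K_B)\lambda$ is sufficient.*

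The lower bounds allow unlimited feedback and shared randomness. They do not cover devices that also listen through their own fading channels, which [1] permits. The upper bounds need no such listening, but the BS decodes by exhaustive search.

### B. Organization of the Paper

Section II reviews earlier work. Section III outlines the scheme, Section IV defines the model, and Section V specifies the algorithms. Section VI contains the proofs, and Section VII concludes.

### C. Notational Remarks

Logarithms are natural, $[q]=\{1,\dots,q\}$, and $\ln^\pm x=\max\{\pm\ln x,0\}$. We write $\lambda_t=\ln^{(r-t)}\kappa$, so that $\lambda_0=\lambda$, $\lambda_{t+1}=e^{\lambda_t}$ and $\lambda_r=\kappa$. The assumptions of Theorem 1 give, for large $K$,
$$\kappa\le\min\{K,d/K_I\},\qquad e^\lambda\le\ln K,\qquad r\le\ln\ln\kappa .$$
The *density* of a random element of $[q]$ is $q$ times its probability mass function. "With high probability" (w.h.p.) means with probability $1-o(1)$.

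## II. Background

### A. Perfect Hashing

A collision-free allocation is a perfect hash function for the active set. If the set is known, such a function with range $[K]$ can be described in about $K$ nats, apart from a doubly logarithmic term in the universe size [2]. Kang and Yu [3] use this to determine the downlink cost of scheduling after the BS has identified the devices.

Theorem 2 concerns the cost of finding the function from sums. Take $L=1$, $m=K$ and $d\ge K^2$. For fixed $r\ge2$, it says that $r$ adaptive linear sketches of a set of at most $K$ keys need $(1+o(1))K\ln^{(r)}K$ nats in total.

### B. Communication with Few Rounds

Sağlam and Tardos [4] proved that deciding disjointness of two $K$-element sets with $r$ messages takes $\Theta(K\log^{(r)}K)$ bits. Brody et al. [5] independently proved a lower bound of this order for polynomially small error. Huang et al. [6] treat much smaller error probabilities.

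These are the closest earlier lower bounds, and they suggest the iterated logarithm in Theorem 1. They hold up to constant factors and concern two-party problems with no counterpart of $m$. Our hard distribution borrows the coordinate structure of the exists-equal problem in [4]. The leading constant requires in addition that transmissions are superimposed, which we use in Lemmas 3 and 6.

### C. Related Works

Facenda and Silva [7] schedule devices in one round by letting them send random temporary indices and broadcasting the occupied ones. Robin and Erkip [8] use several feedback stages for identification. Zhang, Combes and Yang [9] study error exponents for assigning distinct numbers to a fixed number of anonymous users. We know of no earlier determination of the uplink cost of allocation with $r\ge2$ rounds.

Our scheme combines known tools:

- rehashing only the keys that collided, as in [10];
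- tables that grow as a tower, as in [4], [11];
- power sums and Newton's identities, as in [12];
- random coin weighing [13].

The converse conditions on success and spreads the resulting divergence over many coordinates, an idea familiar from parallel repetition [14].

## III. Proposed Scheme Description

Every active device is initially *unresolved*. Each round has three phases.

- **Phase 1: Signal Acquisition.** Each unresolved device chooses a bin belonging to its cluster and transmits a signature that encodes this bin.
- **Phase 2: Decoding at BS.** The BS decodes the sum of the encodings and broadcasts it. After the first round it also grants a pool to each active cluster.
- **Phase 3: Decoding at Devices.** Each active device works out which bins of its cluster are occupied. Devices that are alone in their bins take the next free positions in the pool and become resolved.

The first round leaves a fraction of about $e^{-\lambda}$ unresolved. These devices can afford exponentially longer bin labels in the next round, so the first round dominates the cost. In Phase 3 a device already knows its own bin, which reduces $K$ to $K-K_B$.

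## IV. System Model

### A. Transmitter Side

A set $\mathcal S\subseteq[L]\times[d]$ of active devices is *admissible* if it meets at most $K_B\le L$ clusters, each in at most $K_I$ devices. All nodes share a random variable $\omega$, independent of $\mathcal S$ and of the noise. It includes any private coins.

There are $r$ rounds of fixed lengths $M_1,\dots,M_r$. In round $t$, an active device $v$ sends a signature
$$a_t(v,Y_{<t},\omega)\in[-1,1]^{M_t}.$$

### B. Receiver Side

As in [1], the devices compensate for their channels to the BS, which receives
$$Y_t=\sum_{v\in\mathcal S}a_t(v,Y_{<t},\omega)+Z_t .$$
The noise entries are independent $\mathcal N(0,\sigma^2)$. The BS may broadcast $Y_t$, or any function of its observations, without error and free of charge.

### C. Problem Formulation

After round $r$, device $v$ selects a slot $f(v,Y_{\le r},\omega)\in[m]$. The *error probability* is the maximum, over admissible $\mathcal S$, of the probability that two active devices select the same slot. The goal is to minimize the *acquisition time* $M=M_1+\dots+M_r$.

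## V. Algorithm Design

### A. Signature Model

In each round, a transmitting device forms an integer vector $z$ with $\|z\|_1\le b:=\ln^2K$. It sends $Az/b$, where $A$ is a fresh shared matrix of independent uniform signs.

*Labels.* Let $s=\lfloor m/K\rfloor$ and $d'=\min\{d,\lceil\kappa KK_I\rceil\}$. If $d'=d$, the label of a device is its index in its cluster. Otherwise it is uniformly random in $[d']$. Each label is written injectively as a pair (*name*, *offset*) in $[D]\times[s]$, where $D=\lceil d'/s\rceil$.

*Round 1.* Let $p$ be a prime between $K_I\lambda e^\lambda$ and $2K_I\lambda e^\lambda$. Each active device draws a uniform bin $\beta\in\mathbb F_p$.

- If $K_I>\lambda$, its vector is the unit vector indexed by its cluster and $\beta$.
- If $K_I\le\lambda$, each cluster owns $K_I$ coordinates. The device fills those of its cluster with $1,\beta,\dots,\beta^{K_I-1}$, reduced to $\{0,\dots,p-1\}$. The norm is at most $K_Ip\le2\lambda^3e^\lambda\le b$.

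*Rounds $2\le t\le r$.* Each unresolved device uses the unit vector indexed by its cluster and a new bin. For $t<r$, the bin is uniform among $\lceil K_I\lambda_t^3\rceil$ bins. For $t=r$, it is the device's name.

### B. Decoding at BS

The BS broadcasts the vector $z\in\mathcal V_t$ that minimizes $\|Y_t-Az/b\|_2$. Here $\mathcal V_1$ is the set of sums that admissible patterns can produce. For $t\ge2$, $\mathcal V_t$ consists of the histograms on the bins of the active clusters with total at most $\nu_{t-1}$, where
$$\nu_1=K/\lambda_1,\qquad \nu_t=K/\lambda_t^2\quad(t\ge2).$$

The first sum reveals the number of active devices in each cluster. A cluster with $j$ active devices receives $j$ *positions* of $s$ slots each. This uses at most $Ks\le m$ slots.

### C. Decoding at Devices

With unit vectors, the broadcast is the histogram of bins. With power sums, a device first subtracts its own vector. It then knows the number $j\le K_I-1<p$ of other active devices in its cluster, and the first $j$ power sums of their bins modulo $p$. Newton's identities determine the multiset of these bins.

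In rounds $t<r$, the bins containing exactly one device receive the next free positions of their cluster, in order. In round $r$, all occupied bins do so. There are enough positions, because each one that is assigned resolves at least one device. Within its position, a device takes the slot given by its offset.

## VI. Theoretical Performance Analysis

Subsection A analyzes the scheme. Subsections B and C prepare the converse, and Subsections D and E complete the proofs.

### A. Performance of the Scheme

**Lemma 1.** *Let $\mathcal V$ be a set of integer vectors whose dimension and absolute entries are at most $K^{O(1)}$. Any given element of $\mathcal V$ is decoded as in Section V-B, with error probability at most $1/K$, from*
$$M_0=\left\lceil\frac{\ln|\mathcal V|}{\frac12\ln K-7\ln\ln K}+\frac K{\ln^2K}\right\rceil$$
*symbols, provided that $K$ is large.*

*Proof.* By the Gaussian tail bound, a competitor at difference $z\ne0$ is preferred with probability at most $\phi(z)^{M_0}$. Here
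$$\phi(z)=\mathbb E\exp\!\left(-\frac{(\zeta\cdot z)^2}{8\sigma^2b^2}\right),$$
and $\zeta$ is a uniform sign vector. Let $j$ be the support size of $z$.

Suppose that $j\ge K/\ln^8K$. The Erdős–Littlewood–Offord inequality [15] states that $\zeta\cdot z$ takes any one value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. Summing over integer values gives $\phi(z)=O(b/\sqrt j)\le(\ln^7K)/\sqrt K$. These competitors therefore contribute at most $e^{-K/\ln^2K}$ in total.

Suppose that $j<K/\ln^8K$. Since $|\zeta\cdot z|\ge1$ with probability at least $1/2$, we have $\phi(z)^{M_0}\le e^{-\Omega(K/\ln^6K)}$. There are only $e^{O(K/\ln^7K)}$ such differences. ∎

**Lemma 2.** *Under the assumptions of Theorem 1(b),*
$$\sum_t\ln|\mathcal V_t|\le(1+o(1))(K-K_B)\lambda .$$
*If every sum lying in $\mathcal V_t$ is decoded correctly, the allocation is collision-free w.h.p.*

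*Proof.* The number of histograms with $U$ bins and total at most $\nu$ is at most $(e(1+U/\nu))^\nu$. If $K_I>\lambda$, then $K_B=o(K)$ and
$$\ln|\mathcal V_1|\le\ln\binom L{K_B}+K\ln\big(e(1+2\lambda e^\lambda)\big).$$
If $K_I\le\lambda$, then
$$\ln|\mathcal V_1|\le\ln\binom L{K_B}+K_B\ln(K_I+1)+(K-K_B)\ln(K_Ip).$$
Both bounds are $(1+o(1))(K-K_B)\lambda$.

Since $K_Bd'\le2\kappa^2m$ and $s\ge m/(2K)$, we have $K_BD\le5\kappa^2K$. So in every round $t\ge2$ the active clusters have at most $2K\lambda_t^3$ bins. Hence $\ln|\mathcal V_t|=O(\nu_{t-1}\lambda_{t-1})$, and these terms sum to $O(K)$.

A device shares its bin with probability at most $1/(\lambda\lambda_1)$ in round 1, and at most $\lambda_t^{-3}$ in round $2\le t<r$. By Markov's inequality, the probability that some round $t<r$ leaves more than $\nu_t$ devices unresolved is at most $1/\lambda+\sum_{t\ge2}1/\lambda_t=o(1)$.

Finally, two active devices of one cluster have the same label with probability at most $1/\kappa$ in total. Otherwise, devices that share a position have the same name and different offsets. ∎

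### B. A Hard Activation Pattern and the First Round

In Subsections B and C, $K_I=k$ is constant and $n=K-K_B=(k-1)K_B$. We fix $\gamma\in(0,1/4)$ and a scheme with error probability at most $\epsilon$ such that
$$\tfrac12M\ln K\le(1-4\gamma)n\lambda. \tag{1}$$
In particular $M=o(n)$. Implied constants may depend on $k,\gamma,\sigma,\epsilon$, but not on $r$ or the round.

We will place two small groups of devices in a large background. We then show that their posterior distributions still overlap after $r$ rounds, which forces a collision.

In each of the first $K_B$ clusters, choose $k-1$ disjoint *cells* of $q=\lfloor d/(k-1)\rfloor$ devices. Number the cells $1,\dots,n$ and identify each with $[q]$. Mark each cell independently with probability $\eta=\gamma/(4k)$, and let $\xi_i$ indicate the mark. Let $J$ be the set of unmarked cells. Let $I$ be the set of cells that are the only marked cell in their cluster.

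Activate a uniform device $X_i$ in every cell. In each cell $i\in I$, activate a second, independent uniform device $X_i'$. Call this law $P$. If $X_i=X_i'$, we run the scheme formally and count that device's signal twice.

Split the noise into three independent parts of variance $\sigma^2/3$, and denote their density by $\varphi$. Form three groups, each containing one part of the noise of all rounds:

- $\mathsf A$ contains $X=(X_i)_{i\in I}$;
- $\mathsf B$ contains $X'=(X_i')_{i\in I}$;
- $\mathsf C$ contains the background $(X_i)_{i\notin I}$.

Accordingly $Y_t=Y_t^A+Y_t^B+Y_t^C$. We write $X_{<i}=(X_j)_{j\in I,\,j<i}$. A prime always denotes the corresponding object for $\mathsf B$.

Until they are fixed below, all densities are conditional on $(\omega,\xi)$. For $i\in I$, let $h_i$ be the density of $X_i$ given $X_{<i}$ and $W=Y_1^A+Y_1^C$. Likewise, $h_i'$ is the density of $X_i'$ given $X'_{<i}$ and $W'=Y_1^B+Y_1^C$. Put
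$$\tau=e^{(1-\gamma)\lambda},\qquad c=\eta\gamma/5 .$$

**Lemma 3.** *There are sets $G_i\subseteq[q]$ for $i\in I$, determined by $(\omega,\xi,\mathsf C)$, such that w.h.p. under $P$:*

1. *at least $cn$ indices $i\in I$ have $X_i\in G_i$;*
2. *at most $n/\lambda$ indices $i\in I$ have $X_i\in G_i$ and $h_i(X_i)>\tau$;*
3. *at most $n/\lambda$ indices $i\in I$ have $X'_i\in G_i$ and $h'_i(X'_i)>\tau$.*

*Proof.* Let $a(i,x)$ be the first signature of device $x$ in cell $i$. Define
$$U_i=Z_1^C+\sum_{j\in J,\,j<i}a(j,X_j).$$
Let $\pi_i$ and $\pi_i^+$ be the probability densities of $U_i$ and $U_i+a(i,X_i)$. For all $i\in[n]$, set
$$\psi_i(x)=\frac{\pi_i(U_i)}{\pi_i^+(U_i+a(i,x))},\qquad G_i=\{x:\psi_i(x)\le e^{(1-2\gamma)\lambda}\}.$$
By Bayes' rule, $\psi_i(X_i)$ is the density of $X_i$ given $U_i+a(i,X_i)$, evaluated at the true value. Hence $\mathbb E[1/\psi_i(X_i)]\le1$.

The product over $J$ telescopes:
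$$\prod_{i\in J}\psi_i(X_i)=\frac{\varphi(Z_1^C)}{\pi_{n+1}(U_{n+1})}.$$
Let $g$ be the Gaussian density with the conditional mean $\mu$ of $U_{n+1}$ and with covariance $(n+\sigma^2/3)$ times the identity. The ratio $g(U_{n+1})/\pi_{n+1}(U_{n+1})$ has mean at most one, so it is at most $e^n$ w.h.p. Also,
$$\ln\frac{\varphi(Z_1^C)}{g(U_{n+1})}\le\frac{M_1}2\ln\Big(1+\frac{3n}{\sigma^2}\Big)+\frac{\|U_{n+1}-\mu\|_2^2}{2(n+\sigma^2/3)}.$$
The last term has mean at most $M_1/2=o(n)$. Therefore, w.h.p.,
$$\sum_{i\in J}\ln\psi_i(X_i)\le(1-4\gamma)n\lambda+O(n). \tag{2}$$

Since $\mathbb E\ln^-\psi_i(X_i)\le1$, the negative parts sum to at most $n\sqrt\lambda$ w.h.p. Thus $\sum_{i\in J}\ln^+\psi_i(X_i)\le(1-3\gamma)n\lambda$. It follows that at most $\frac{1-3\gamma}{1-2\gamma}n\le(1-\gamma)n$ indices in $J$ have $X_i\notin G_i$. As $|J|\ge(1-2\eta)n$ w.h.p., the indicators $\chi_i=\mathbf 1[X_i\in G_i]$ satisfy $\sum_{i\le n}\chi_i\ge\gamma n/2$.

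Each $\chi_i$ depends on the marks only through $\xi_1,\dots,\xi_{i-1}$. So $\sum_i\chi_i(\xi_i-\eta)$ has mean zero and variance at most $n$, and $\sum_i\chi_i\xi_i\ge\eta\gamma n/2-o(n)$ w.h.p. By the law of large numbers over clusters, at most $k\eta^2n+o(n)=\eta\gamma n/4+o(n)$ marked cells lie outside $I$. This proves item 1.

For $i\in I$, the pair $(X_{<i},W)$ is a function of $V=U_i+a(i,X_i)$ and of variables independent of $(X_i,U_i)$. Hence
$$\mathbb E\,\frac{h_i(X_i)}{\psi_i(X_i)}=\mathbb E\sum_{x:\,P(x|V)>0}P(x\mid V)\,\frac{P(x\mid X_{<i},W)}{P(x\mid V)}\le1 .$$
An index counted in item 2 makes this ratio larger than $e^{\gamma\lambda}$. The expected number of such indices is thus at most $ne^{-\gamma\lambda}$, and Markov's inequality gives item 2. The same argument with $X'$ in place of $X$ gives item 3. ∎

Let $P^*$ be the law in which $X_i'$ is instead uniform on $[q]\setminus\{X_i\}$. Under $P^*$ the pattern is admissible, so the scheme succeeds with probability at least $1-\epsilon$. The laws of $(\omega,\xi,\mathsf A,\mathsf C)$ and of $(\omega,\xi,\mathsf B,\mathsf C)$ are the same under $P^*$ as under $P$. Hence each item of Lemma 3 also holds w.h.p. under $P^*$.

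Let $E$ be the event that $X_i\neq X_i'$ for all $i\in I$, the scheme succeeds, and items 1–3 hold. **From now on, fix $(\omega,\xi)$ such that $P^*(E)\ge(1-\epsilon)/2$.** Put
$$Q=P(\,\cdot\mid E),\qquad \Lambda=D(Q\|P)=-\ln P(E).$$
Since $P(E)=(1-1/q)^{|I|}P^*(E)$, $n\ge K/2$ and $nq\ge K_Bd/2$, we have
$$\Lambda=O\Big(1+\frac nq\Big)=O\Big(\frac{n^2}{m\kappa}\Big)=O\Big(\frac n\kappa\Big). \tag{3}$$
By Jensen's inequality, every nonnegative $V$ satisfies
$$\mathbb E_Q\ln V\le\Lambda+\ln\mathbb E_PV. \tag{4}$$

### C. Overlap of the Posteriors in Later Rounds

Sums over $i$ now range over $I$. Conditional densities are computed under $P$, while averages are taken under $Q$. For a family $g=(g_i)_{i\in I}$ of random functions on $[q]$, write
$$\langle g\rangle=\mathbb E_Q\sum_i\frac1q\sum_xg_i(x).$$
Families are multiplied pointwise.

**Lemma 4.** *Let $\mathcal H$ be any side information, and let $p_i$ be the density of $X_i$ given $(\mathcal H,X_{<i})$. If $g_i:[q]\to[0,\theta]$ is determined by $(\mathcal H,X_{<i})$, then*
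$$\Big|\mathbb E_Q\sum_ig_i(X_i)-\langle pg\rangle\Big|\le\theta\sqrt{n\Lambda}.$$
*The same holds for $X'$, and for any other pair of laws in place of $(Q,P)$ whose divergence is at most $2\Lambda$.*

*Proof.* Under $P$, the sum $S=\sum_i\big(g_i(X_i)-q^{-1}\sum_xp_i(x)g_i(x)\big)$ consists of martingale differences, each confined to an interval of length $\theta$. Hoeffding's lemma gives $\ln\mathbb E_Pe^{zS}\le z^2\theta^2n/8$ for all real $z$. The variational inequality for divergence gives $z\,\mathbb E_QS\le2\Lambda+z^2\theta^2n/8$. Optimize over $z$ of either sign. ∎

Let $\mathcal F_t=(\mathsf C,Y^A_{\le t},Y^B_{\le t})$, which determines $Y_{\le t}$. Given $\mathsf C$, $X=x$ and $X'=x'$, the pair $(Y^A_{\le t},Y^B_{\le t})$ has density $w_t(x)w_t'(x')$, where
$$w_t(x)=\prod_{j\le t}\varphi\Big(Y_j^A-\sum_ia_j\big((i,x_i),Y_{<j},\omega\big)\Big).$$
Consequently, $\mathsf A$ and $\mathsf B$ are independent given $\mathcal F_t$ under $P$.

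Let $p_{t,i}$ be the density of $X_i$ given $(\mathcal F_t,X_{<i})$. It does not change if $\mathsf B$ is added to the conditioning. The formula for $w_t$ also shows that
$$p_{t,i}\ \text{ is a function of }\ (Y^A_{\le t},\,Y_{<t},\,X_{<i}). \tag{5}$$

**Lemma 5.** *For $1\le t\le r$ and $T>1$,*
$$\mathbb E_Q\,|\{i:p_{t,i}(X_i)>T\}|=O(n\lambda/\ln T).$$

*Proof.* Let $\bar w_t$ be the average of $w_t(x)$ over $x$. Then $\prod_ip_{t,i}(X_i)=w_t(X)/\bar w_t$. Given $\mathsf C$, the $P$-mean of this ratio is at most
$$\int\max_xw_t(x)\;\bar w_t'\;dy^B\,dy^A .$$
Bound each scalar factor of $w_t$ by $\max_{|z|\le K}\varphi(y-z)$, whose integral over $y$ is $1+2K\varphi(0)$. For fixed $y^A$, the function $\bar w_t'$ integrates to one over $y^B$, as is seen by integrating the last round first. The mean is therefore at most $(1+2K\varphi(0))^M=e^{O(n\lambda)}$.

Next, successive conditioning gives $\mathbb E_P\prod_i\max\{1,1/p_{t,i}(X_i)\}\le2^n$. Applying (4) to both products yields $\mathbb E_Q\sum_i\ln^+p_{t,i}(X_i)=O(n\lambda)$, and the claim follows. ∎

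Define thresholds by
$$T_0=1,\qquad\ln T_1=\lambda^2,\qquad\ln T_2=\lambda^2\tau,\qquad\ln T_t=T_{t-1}^3\quad(t\ge3).$$
Let $\delta=\lambda^2e^{-\gamma\lambda}=o(1)$, so that $T_2=\lambda_2^\delta$. If $t\ge2$ and $T_t\le\lambda_t^\delta$, then $\ln T_{t+1}\le\sqrt{\lambda_t}\le\delta\lambda_t$, which means $T_{t+1}\le\lambda_{t+1}^\delta$. Hence
$$T_r\le\kappa^\delta=\kappa^{o(1)}. \tag{6}$$

We write $\approx$ and $\lesssim$ for relations that hold up to an additive error $O(T_r^2\sqrt{n\Lambda})$. By (3) and (6), even $r$ such errors sum to $o(n)$.

We now discard the points where a posterior has become too large. Set
$$\Gamma_{0,i}=G_i,\qquad\Gamma_{1,i}=\{x\in G_i:h_i(x)\le\tau,\ p_{1,i}(x)\le T_1\},$$
$$\Gamma_{t,i}=\{x\in\Gamma_{t-1,i}:p_{t,i}(x)\le T_t\}\quad(t\ge2),$$
and define
$$u_{t,i}=p_{t,i}\mathbf 1_{\Gamma_{t,i}}\le T_t,\qquad F_{t,i}=\mathbf 1[X_i\in\Gamma_{t-1,i}\setminus\Gamma_{t,i}].$$
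By (5), $u_t$ is determined by $(\mathcal F_{t-1},\mathsf A)$, and $u_t'$ by $(\mathcal F_{t-1},\mathsf B)$.

Suppose that $0\le g\le T_r^2$ is determined by $(\mathcal F_{t-1},\mathsf B)$. Apply Lemma 4 to $\mathbf 1_{\Gamma_t}g$ with $\mathcal H=(\mathcal F_t,\mathsf B)$, and to $\mathbf 1_{\Gamma_{t-1}}g$ with $\mathcal H=(\mathcal F_{t-1},\mathsf B)$. Subtracting gives
$$\langle u_tg\rangle\approx\langle u_{t-1}g\rangle-\mathbb E_Q\sum_iF_{t,i}\,g_i(X_i). \tag{7}$$
The same relation holds with the two groups exchanged.

The next lemma bounds the loss term in (7). Its case $t=2$ is the source of the leading constant. When $\mathsf A$ forms its second signal, it has heard $\mathsf B$ only through $W'$, that is, mixed with the background.

**Lemma 6.** *Let $R_2=\tau$, and let $R_t=T_{t-1}^2$ for $t\ne2$. For $1\le t\le r$ and $j\in\{t-1,t\}$,*
$$\mathbb E_Q\sum_iF_{t,i}\,u'_{j,i}(X_i)=O\Big(n\sqrt{\lambda R_t/\ln T_t}\Big).$$
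*The same holds with the two groups exchanged.*

*Proof.* **Step 1: conditioning.** Let $\mathcal K=\mathcal F_{t-1}$ if $t\ne2$, and let $\mathcal K=(Y_1^A,W')$ if $t=2$. In both cases:

- $\mathsf A$ and $(\mathsf B,\mathsf C)$ are independent given $\mathcal K$ under $P$;
- $\mathcal K$ is determined by $\mathcal F_{t-1}$;
- $(\mathcal K,\mathsf B,\mathsf C)$ and $(\mathcal F_{t-1},\mathsf B)$ determine each other.

Put $H_i=F_{1,i}$ if $t=1$, and $H_i=\mathbf 1[p_{t,i}(X_i)>T_t]$ otherwise. Put also
$$e_i=\mathbf 1[p_{t-1,i}\le T_{t-1}],\qquad \bar u_i=p_{t-1,i}\,e_i,\qquad V_i=e_i(X_i)\,u'_{j,i}(X_i).$$
Then $F_{t,i}\,u'_{j,i}(X_i)\le H_iV_i$. By (5), $H_i$, $e_i$ and $\bar u_i$ are determined by $(\mathcal K,\mathsf A)$. For $t=2$ this uses $Y_1=Y_1^A+W'$.

Lemma 5, together with item 2 of Lemma 3 when $t=1$, gives
$$\mathbb E_Q\sum_iH_i=O(n\lambda/\ln T_t). \tag{8}$$

**Step 2: a second copy.** Extend $Q$ to a law $\tilde Q$ by drawing a conditionally independent copy $(\tilde{\mathsf B},\tilde{\mathsf C})$ of $(\mathsf B,\mathsf C)$ given $(\mathcal K,\mathsf A)$. Extend $P$ to $\tilde P$ in the same way. The chain rule gives $D(\tilde Q\|\tilde P)\le2\Lambda$, so Lemma 4 applies to this pair.

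For the rest of the proof, brackets refer to $\tilde Q$, and tildes mark quantities computed from the second copy. By the Cauchy–Schwarz inequality,
$$\mathbb E_Q\sum_iH_iV_i=\mathbb E_Q\sum_iH_i\,\mathbb E_Q[V_i\mid\mathcal K,\mathsf A]\le\Big(\mathbb E_Q\sum_iH_i\Big)^{1/2}\Big(\mathbb E_{\tilde Q}\sum_iV_i\tilde V_i\Big)^{1/2}. \tag{9}$$

Under $\tilde P$, the group $\mathsf A$ and the two copies are mutually independent given $\mathcal K$. Lemma 4, with $\mathcal H$ consisting of $\mathcal K$ and both copies, gives
$$\mathbb E_{\tilde Q}\sum_iV_i\tilde V_i\approx\langle\bar u\,u_j'\,\tilde u_j'\rangle .$$
Adding one copy to the conditioning does not change the densities $p'_{t-1,i}$ and $p'_{t,i}$ of the other. So (7) holds for each copy, with test functions that may also depend on the other copy. If $j=t$, apply it to each copy in turn and drop the nonnegative loss terms. For both values of $j$ we obtain
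$$\mathbb E_{\tilde Q}\sum_iV_i\tilde V_i\lesssim\langle\bar u\,u'_{t-1}\,\tilde u'_{t-1}\rangle. \tag{10}$$
The right side is at most $T_{t-1}^2n$, which suffices for $t\neq2$.

**Step 3: the case $t=2$.** The families $u_1'$ and $\tilde u_1'$ are functions of the two copies alone. Under $\tilde P$, the copies are conditionally independent given their common value of $W'$, and they are jointly independent of $\mathsf A$. Two uses of Lemma 4 give
$$\langle\bar u\,u_1'\tilde u_1'\rangle\approx\mathbb E_{\tilde Q}\sum_i(e_iu'_{1,i}\tilde u'_{1,i})(X_i)\le\mathbb E_{\tilde Q}\sum_i(u'_{1,i}\tilde u'_{1,i})(X_i)\approx\langle u_1'\tilde u_1'\rangle .$$
In the second use, $\mathcal H$ consists of the two copies only, so the density of $X_i$ is $1$.

Now apply Lemma 4 twice to $X'$. First take $\mathcal H=(\mathcal F_1,\mathsf A,\tilde{\mathsf B},\tilde{\mathsf C})$, for which the density is $p'_{1,i}$. Then take $\mathcal H=(\tilde{\mathsf B},\tilde{\mathsf C})$. This reveals exactly $W'$ about the first copy, so the density is $h_i'$. Since $h_i'\le\tau$ on $\Gamma'_{1,i}$,
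$$\langle u_1'\tilde u_1'\rangle\lesssim\mathbb E_{\tilde Q}\sum_i\mathbf 1[h_i'(X_i')\le\tau]\,\tilde u'_{1,i}(X_i')\approx\big\langle h'\,\mathbf 1[h'\le\tau]\,\tilde u_1'\big\rangle\le\tau n .$$

In all cases the left side of (10) is at most $R_tn+o(n)$. Inserting this and (8) into (9) proves the claim. The exchanged statement uses item 3 of Lemma 3 in place of item 2. ∎

**Corollary 1.** *For large $K$, $\langle\min\{p_r,p_r'\}\rangle\ge\rho n$, where $\rho=c/(2T_r)$.*

*Proof.* Lemma 4 and item 1 of Lemma 3 give
$$\langle u_0u_0'\rangle=\langle\mathbf 1_G\rangle\approx\mathbb E_Q\sum_i\mathbf 1[X_i\in G_i]\ge cn .$$
Apply (7) with $g=u_t'$, and then its exchanged form with $g=u_{t-1}$:
$$\langle u_tu_t'\rangle\approx\langle u_{t-1}u'_{t-1}\rangle-\mathbb E_Q\sum_iF_{t,i}\,u'_{t,i}(X_i)-\mathbb E_Q\sum_iF'_{t,i}\,u_{t-1,i}(X_i').$$
By Lemma 6, the two losses are $O(n/\sqrt\lambda)$ for $t=1,2$, and $O(n\sqrt{\lambda/T_{t-1}})$ for $t\ge3$. Their sum over $t$ is $o(n)$, so $\langle u_ru_r'\rangle\ge cn/2$. Finally, $u_ru_r'\le T_r\min\{p_r,p_r'\}$. ∎

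### D. Proof of Theorem 1

*Part (b).* Choose each round length by Lemma 1, using the bound on $|\mathcal V_t|$ from the proof of Lemma 2. The total decoding error is at most $r/K=o(1)$. The additive terms in Lemma 1 sum to $O(rK/\ln^2K)=o(K/\ln K)$. Lemma 2 now gives the claim.

*Part (a), constant $K_I$.* We show that (1) is impossible for large $K$. Let $f_i(x)$ be the slot that device $x$ of cell $i$ would select. It is determined by $\mathcal F_r$. For $y\in[m]$, put
$$\alpha(y)=\frac1q\sum_{(i,x):\,f_i(x)=y}p_{r,i}(x),$$
and define $\alpha'$ in the same way from $p_r'$. Corollary 1 gives
$$\mathbb E_Q\sum_y\min\{\alpha(y),\alpha'(y)\}\ge\rho n. \tag{11}$$

Let $\mathcal O=\{f_i(X_i):i\in I\}$ be the set of slots used by $\mathsf A$, and put
$$\beta_i=P\big(f_i(X_i')\in\mathcal O\mid\mathcal F_r,\mathsf A,X'_{<i}\big).$$
Since $(1-\beta_i)e^{\beta_i}\le1$, successive conditioning gives
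$$\mathbb E_P\prod_i\mathbf 1[f_i(X_i')\notin\mathcal O]\,e^{\beta_i}\le1 .$$
On $E$ all the indicators equal one, so (4) yields $\mathbb E_Q\sum_i\beta_i\le\Lambda$. Also $\sum_i\beta_i=\sum_{y\in\mathcal O}\alpha'(y)$, and on $E$ the slots $f_i(X_i)$ are distinct. Hence
$$\mathbb E_Q\sum_i\alpha'(f_i(X_i))\le\Lambda .$$

Let $\theta=\rho n/m$. Apply Lemma 4 to $g_i(x)=\min\{\theta,\alpha'(f_i(x))\}$ with $\mathcal H=(\mathcal F_r,\mathsf B)$. This gives
$$\Lambda\ge\mathbb E_Q\sum_y\alpha(y)\min\{\theta,\alpha'(y)\}-\theta\sqrt{n\Lambda}.$$
For $z\ge0$ we have $z\min\{\theta,z\}\ge\theta z-\theta^2/4$. Take $z=\min\{\alpha(y),\alpha'(y)\}$ and use (11). By (3) and (6), $\sqrt{n\Lambda}\le\rho n/2$ for large $K$. Therefore
$$\Lambda\ge\frac{\theta\rho n}2-\frac{m\theta^2}4=\frac{\rho^2n^2}{4m}.$$
Comparing with (3) gives $\kappa=O(T_r^2)$, which contradicts (6). Since $\gamma$ was arbitrary, (a) holds for constant $K_I$.

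*Part (a), general $K_I$.* Every sequence of parameters has a subsequence on which $K_I$ is constant or tends to infinity. It remains to treat the second case.

Fix $k\ge2$. Divide each of the first $K_B$ clusters into $\lfloor K_I/k\rfloor$ equal subclusters, discarding any remainder. The scheme handles every pattern with at most $k$ active devices per subcluster.

In this restricted problem, $K$ and $K_Bd$ change by factors $1-o(1)$, because $K_I\to\infty$ and $d/K_I\to\infty$. Hence $\lambda$ changes by $o(1)$. The constant case gives
$$M\ge(2-o(1))\Big(1-\frac1k\Big)\frac{K\lambda}{\ln K}.$$
Letting $k\to\infty$ completes the proof. ∎

### E. Proof of Theorem 2

For sufficiency, keep the integer vectors of Section V. Multiply them by a uniformly random matrix over a prime field whose size is $K^{O(1)}$ and exceeds every entry of the sums. Two different sums have the same image with probability $1/|\mathbb G_t|$. So $\ln|\mathbb G_t|=\ln|\mathcal V_t|+O(\ln K)$ suffices for decoding error $1/K$, and Lemma 2 gives the claim.

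For necessity, replace $\frac12M\ln K$ by $B$ in (1). Set the noise to zero, and take densities of signals with respect to counting measure. Gaussian noise was used in only two estimates.

- In Lemma 3, the telescoping product becomes $1/\pi_{n+1}(U_{n+1})$. Its mean is at most $|\mathbb G_1|\le e^B$, so (2) follows from Markov's inequality.
- In Lemma 5, we now have $w_t\le1$. So $w_t(X)/\bar w_t$ has mean at most $e^B$.

The rest of the proof is unchanged. ∎

## VII. Conclusion

For devices that rely on feedback from the BS, and in the regime of Theorem 1, collision-free allocation in $r\ge2$ rounds takes $(2+o(1))(K-K_B)\ln^{(r)}\kappa/\ln K$ Gaussian channel uses. Each further round applies one more logarithm to the cost per device. The cluster size stops mattering once $K_Bd\ge K^2$. A device's knowledge of its own signature saves the cost of one device per cluster, and no scheme in this model saves more to first order.

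The lower-order terms vanish slowly, so the result describes a limit and does not predict performance at small $K$. We have not shown that the constant can be attained with efficient decoding. The corresponding limit for devices with their own fading observations is also left open.
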